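# Stronger spectral bounds for the maximum cut problem and their worst-case ratio

Claude

*Autonomous unpublished manuscript*

**Keywords:** maximum cut, eigenvalue bounds, semidefinite programming, approximation threshold

## 1 Introduction

Let $G$ be a simple graph on $n$ nodes with edge weights $w_{ij}$, total weight $w(E)$ and weight matrix $W$ (symmetric, with zero diagonal). A vector $y\in\{-1,1\}^n$ defines a cut of weight
$$w(y)=\tfrac12w(E)-\tfrac14y^tWy .$$
The maximum cut problem asks for the largest value $w^*$ of this function. Since $w(y)$ is affine in each coordinate, $w^*$ is also its maximum over $[-1,1]^n$.

The standard upper bound on $w^*$ is
$$U=\max\{\tfrac12w(E)-\tfrac14\langle W,Z\rangle : Z\succeq0,\ z_{ii}=1\ \forall i\}.\tag{SDP}$$
For nonnegative weights, Goemans and Williamson [8] proved $w^*\ge\alpha U$, where
$$\alpha=\min_{-1\le s<1}\frac{2\arccos s}{\pi(1-s)}\approx0.8786 .$$
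The minimum is attained only at $s=-\tau_0$, with $\tau_0\approx0.6892$. O'Donnell and Wu [12] determined the whole worst-case curve, namely the infimum $S(c)$ of $w^*/w(E)$ over the graphs with $U\ge c\,w(E)$.

Ben-Ameur and Neto [4] improved on $U$ as follows. Let $\sum_iu_i=0$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $W+\mathrm{Diag}(u)$. Let $V_j$ be the span of the first $j$ eigenvectors, and $d_j$ the distance from $\{-1,1\}^n$ to $V_j$. Then, for $k\le n-1$,
$$w^*\le\tfrac12w(E)-\tfrac n4\lambda_1-\tfrac14\sum_{j=1}^kd_j^2(\lambda_{j+1}-\lambda_j).\tag{1}$$
The right-hand side can be computed in polynomial time for fixed $k$. Related bounds appear in [5, 11, 14], and weighted distances are used in [15]. To our knowledge, these papers give no worst-case ratio better than $\alpha$.

In this paper we strengthen (1) and determine when the stronger bound beats the worst case of (SDP). For nonnegative weights, let $D$ be the diagonal matrix of the degrees $D_i=\sum_jw_{ij}$. For $0\le\tau\le1$ and $k\le n-1$, write $G\in\mathcal G(k,\tau)$ if $W+\tau D$ has at most $k$ negative eigenvalues. Equivalently, at most $k$ eigenvalues of $D^{-1/2}WD^{-1/2}$ lie below $-\tau$. We prove the following.

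- **A stronger bound.** For arbitrary real weights, each subspace $L$ gives an upper bound $B(L)$, and $B(V_k)$ is never larger than (1). For fixed $\dim L$ it can be approximated in polynomial time. On some graphs it is exact in dimension 2, whereas (1) is not exact for any $u$ and any $k\le n-2$.
- **Its ratio.** For $G\in\mathcal G(k,\tau)$ with $\tau<\tau_0$, an explicit subspace $L$ of dimension at most $k$ gives
$$\frac{w^*}{B(L)}\ge\max\Big\{\alpha+\kappa(\tau_0-\tau)^2,\ \frac1{1+\tau}\Big\},$$
where $\kappa>0$ is an absolute constant.
- **The whole curve.** On $\mathcal G(k,\tau)$, the same bound beats $S(c)$ at every $c$ with $(1+\tau)/2<c<1$, by a margin independent of $k$ and $n$.
- **Optimality.** Assume the Unique Games Conjecture and P ≠ NP. Then no polynomial-time bound on $\mathcal G(k,\tau)$ beats $\alpha$ when $\tau\ge\tau_0$, or beats $S(c)$ when $1/2<c\le(1+\tau)/2$. The order $(\tau_0-\tau)^2$ of the gain is also best possible.

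Classes of this kind have been studied under the name of low threshold rank [2, 3, 9]. Anderson, Hopkins, Rajaraman and Steurer [2] obtain the ratio $1-O(\tau)$. Guruswami and Sinop [9] approximate the uncut weight within $(1+\varepsilon)/(1-\tau)$. Their guarantee beats $S(c)$ only for $\tau<(c-S(c))/(1-S(c))$, which is always smaller than our threshold $2c-1$. At the critical value $c=(1+\tau_0)/2$ it requires $\tau<0.398$, against $\tau<0.689\ldots$ here.

Section 2 gives lower bounds on $w^*$, and Section 3 contains the upper bounds and their guarantees. Section 4 deals with computation and hardness, Section 5 with examples, and Section 6 with open questions. In Sections 2–4, whenever the weights are nonnegative we delete isolated nodes and scale so that $w(E)=1$. Then $\mathrm{tr}\,D=2$ and $1/2\le w^*\le U\le1$.

## 2 Lower bounds from a semidefinite solution

In this section the weights are nonnegative. Fix an optimal solution $Z$ of (SDP). Draw an ordered pair $(i,j)$ with probability $w_{ij}/2$, so that $i$ has probability $D_i/2$, and put
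$$\rho=z_{ij},\qquad r_i=-\mathbb E[\rho\mid i]=-\frac1{D_i}\sum_jw_{ij}z_{ij}.$$
Then $U=(1+\mathbb E\,r_i)/2$. By semidefinite duality, some $u$ satisfies $W+\mathrm{Diag}(u)\succeq0$ and $(W+\mathrm{Diag}(u))Z=0$. The diagonal of this equation gives $u_i=r_iD_i$. Hence
$$W+\mathrm{Diag}(r_iD_i)\succeq0,\qquad0\le r_i\le1.\tag{2}$$

We show that if $w^*$ is nearly as small as $U$ allows, then the $r_i$ are nearly constant. The first statement combines the critical-angle argument of [6] with the outward rotations of [16].

**Proposition 2.1.** *There is an absolute constant $\kappa_1>0$ such that $w^*\ge\alpha U+\kappa_1\theta^2$, where $\theta=\mathbb E|\rho+\tau_0|$.*

*Proof.* The function $h(s)=\arccos(s)/\pi-\alpha(1-s)/2$ is nonnegative on $[-1,1]$ and vanishes only at $-\tau_0$ and $1$. Moreover $h''(-\tau_0)>0$, and $h(s)/\sqrt{1-s}$ has a positive limit at $1$. So, for some absolute $a\in(0,1]$,
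$$h(s)\ge a(s+\tau_0)^2\sqrt{1-s}.$$
Let $0\le\varepsilon\le1$ and $s\le1-\varepsilon^2$. Then
$$h(s)\ge\tfrac a2\varepsilon|s+\tau_0|-a\varepsilon^2 .$$
For $s\le0$ this follows from $h(s)\ge a(s+\tau_0)^2$. For $s\ge0$ it follows from $s+\tau_0\ge1/2$ and $\sqrt{1-s}\ge\varepsilon$.

Apply hyperplane rounding [8] to $(1-\varepsilon^2)Z+\varepsilon^2I$. The edge $ij$ is cut with probability $\arccos(s)/\pi$, where $s=(1-\varepsilon^2)\rho$. Since $|s-\rho|\le\varepsilon^2$,
$$w^*\ge\alpha\frac{1-\mathbb Es}2+\mathbb Eh(s)\ge\alpha U+\tfrac a2\varepsilon\theta-2\varepsilon^2 .$$
The choice $\varepsilon=a\theta/8$ gives the result with $\kappa_1=a^2/32$. ∎

For the second statement we recall the formula for $S$. Let $\mathcal F$ be the set of odd nondecreasing functions $\mathbb R\to[-1,1]$. For standard Gaussians $X,X'$ with correlation $s$, and $f\in\mathcal F$ with Hermite coefficients $\hat f_l$, put
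$$K_f(s)=\mathbb Ef(X)f(X')=\sum_{l\text{ odd}}\hat f_l^{\,2}s^l .$$
This function is continuous on $[-1,1]$. A nonzero $f$ is bounded, hence not linear, so $K_f$ is then strictly concave on $[-1,0]$ and strictly convex on $[0,1]$. For a probability law $\nu$ on $[-1,1]$, let
$$\Gamma(\nu)=\max_{f\in\mathcal F}\Big(-\int K_f\,d\nu\Big).$$
The maximum is attained, by Helly's selection theorem. Call $\nu$ a *two-point law* if it is supported on $\{1,-\sigma\}$ for some $\sigma\in[0,1]$. By [12],
$$2S(c)-1=\inf\{\Gamma(\nu):\nu\text{ a two-point law of mean }1-2c\},$$
and $S(c)\le\arccos(1-2c)/\pi$. In particular $S(c)<c$ for $1/2<c<1$.

**Proposition 2.2.** *For $c\in(1/2,1)$ and $\varepsilon>0$ there is $\eta>0$ such that $U\ge c-\eta$ and $w^*\le S(c)+\eta$ imply $\mathbb E|r_i-(2c-1)|\le\varepsilon$.*

*Proof.* Put $\beta=2c-1$ and $\Gamma_0=2S(c)-1<\beta$. Suppose the statement fails, and take a sequence of counterexamples with $\eta\to0$. Along a subsequence, $(\rho,r_i)$ converges in law to a pair $(\rho,r)$ in $[-1,1]\times[0,1]$. The identity $\mathbb E[(\rho+r_i)\phi(r_i)]=0$ passes to the limit for continuous $\phi$, so $\mathbb E[\rho\mid r]=-r$. It suffices to prove that $r=\beta$ almost surely.

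We use the rounding of Feige and Langberg [7], with a function that may depend on the node. Let $(X_i)$ be a centered Gaussian vector with covariance $Z$. For functions $f_i$ with values in $[-1,1]$, the point $(f_i(X_i))_i$ lies in $[-1,1]^n$. Therefore
$$-\mathbb E\,f_i(X_i)f_j(X_j)\le2w^*-1.\tag{3}$$
Taking all $f_i$ equal shows that the limit law $\nu$ of $\rho$ satisfies $\Gamma(\nu)\le\Gamma_0$. Its mean is $-\beta'$ for some $\beta'\ge\beta$.

*Step 1: $\nu$ is a two-point law of mean $-\beta$.* Following the convexity argument of [12], transform $\nu$ in three stages:

1. Mix it with a point mass at $0$ so that its mean becomes $-\beta$.
2. Replace each $s\in(0,1)$ by $1$ with probability $s$, and by $0$ otherwise.
3. Move all the mass on $[-1,0]$ to its barycenter.

The result $\nu'$ is a two-point law of mean $-\beta$. We have $\Gamma(\nu')>0$. Indeed, if $f_T$ is $x/T$ truncated to $[-1,1]$, then $T^2K_{f_T}(s)\to s$ uniformly as $T\to\infty$. So a function $f$ attaining $\Gamma(\nu')$ is nonzero.

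The first stage multiplies $-\int K_f$ by $\beta/\beta'$. Each of the other two decreases it strictly, unless it leaves the law unchanged. Hence
$$\Gamma_0\ge-\int K_f\,d\nu\ge\frac{\beta'}\beta\,\Gamma(\nu')\ge\Gamma(\nu')\ge\Gamma_0 .$$
Equality holds throughout, so $\beta'=\beta$, $\nu=\nu'$ and $-\int K_f\,d\nu=\Gamma_0$.

Let $\nu$ be supported on $\{1,-\sigma\}$. Its mean is negative, so $\sigma>0$. Also $\sigma<1$, since otherwise the sign function would give $\Gamma(\nu)\ge\beta$. Given $r$, we have $\rho=1$ with probability
$$q(r)=\frac{\sigma-r}{1+\sigma}<1 .$$

*Step 2: $r$ is constant.* Let $\tilde f:\mathbb R\to[-1,1]$ be measurable and $\phi:[0,1]\to[0,1]$ continuous. For $0<t\le1$, apply (3) to $f_i=f+t\phi(r_i)(\tilde f-f)$. Put
$$H(s)=\mathbb E(\tilde f-f)(X)\,f(X'),$$
which is continuous in the correlation $s$ by its Hermite expansion. Since the law of $(i,j)$ is symmetric, we obtain in the limit
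$$\Gamma_0-2t\,\mathbb E[\phi(r)H(\rho)]-4t^2\le\Gamma_0 .$$
Letting $t\to0$ gives $\mathbb E[\phi(r)H(\rho)]\ge0$. As $\phi$ is arbitrary, $qH(1)+(1-q)H(-\sigma)\ge0$ for $q=q(r)$ and every $r$ in the support of its law.

Put $b(x)=\mathbb Ef(\sigma x+\sqrt{1-\sigma^2}X)$. The function $b$ is continuous, $b(0)=0$, and $b(x)>0$ for $x>0$. Since $f$ is odd, the last inequality reads
$$\mathbb E\big[(\tilde f-f)\,(qf-(1-q)b)\big](X)\ge0 .$$
Take $\tilde f=-\mathrm{sign}(qf-(1-q)b)$. It follows that, almost everywhere, $f=1$ where $qf<(1-q)b$ and $f=-1$ where $qf>(1-q)b$. The second case cannot occur for $x>0$. So, for almost every $x>0$,
$$f(x)=\min\Big\{1,\frac{1-q}q\,b(x)\Big\},$$
where the right-hand side means $1$ if $q=0$.

Different values of $q$ give different right-hand sides for all small $x>0$. Thus $q$, and hence $r$, takes a single value, which must be the mean $\beta$. ∎

## 3 Upper bounds on the maximum cut weight

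We first allow arbitrary real weights. For a subspace $L\subseteq\mathbb R^n$, define
$$B(L)=\max\big\{\tfrac12w(E)-\tfrac14\langle W,xx^t+C\rangle:\ C\succeq0,\ \ CL=\{0\},\ \ x_i^2+C_{ii}\le1\ \forall i\big\}.$$
This bound decreases as $L$ grows, from $B(\{0\})=U$ to $B(\mathbb R^n)=w^*$. It is a limiting form of the relaxations in [2], which prescribe approximately the projection of a solution on a subspace.

We also need (1) in a weighted norm. Let $u\in\mathbb R^n$, let $P$ be a positive definite diagonal matrix, and put $M=W+\mathrm{Diag}(u)$. Take solutions of $Mv_j=\lambda_jPv_j$ that are orthonormal for the inner product $x^tPy$, with $\lambda_1\le\dots\le\lambda_n$. Define $V_j$ and $d_j$ as before, measuring distances in this inner product, and set
$$F_k(u,P)=\tfrac12w(E)+\tfrac14\sum_iu_i-\tfrac14\lambda_1\,\mathrm{tr}P-\tfrac14\sum_{j=1}^kd_j^2(\lambda_{j+1}-\lambda_j).$$
The bound (1) is the case $P=I$, $\sum_iu_i=0$.

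More generally, call $(u,R)$ *admissible* if $R\succeq0$ and $W+\mathrm{Diag}(u)+R\succeq0$, and put
$$A(u,R)=\tfrac12w(E)+\tfrac14\sum_iu_i+\tfrac14\max_{y\in\{-1,1\}^n}y^tRy .$$

**Proposition 3.1.** *If $(u,R)$ is admissible and $L$ contains the range of $R$, then $w^*\le B(L)\le A(u,R)$. Moreover, for all $u$, $P$ and $k\le n-1$, there is an admissible pair $(u',R)$ with $\mathrm{rank}\,R\le k$ such that*
$$w^*\le B(PV_k)\le A(u',R)\le F_k(u,P).$$

*Proof.* Taking $x\in\{-1,1\}^n$ and $C=0$ shows $w^*\le B(L)$.

Given a feasible pair $(x,C)$, put
$$s_i=1-x_i^2-C_{ii}\ge0,\qquad Y=xx^t+C+\mathrm{Diag}(s).\tag{4}$$
Then $Y\succeq0$ has unit diagonal, and $\langle W,xx^t+C\rangle=\langle W,Y\rangle\ge-\sum_iu_i-\langle R,Y\rangle$. Let $y$ have independent $\pm1$ coordinates with mean $x$. Since $\langle R,C\rangle=0$,
$$\langle R,Y\rangle\le x^tRx+\sum_iR_{ii}(1-x_i^2)=\mathbb E\,y^tRy .$$
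This proves $B(L)\le A(u,R)$.

For the second claim, take
$$R=\sum_{j\le k}(\lambda_{k+1}-\lambda_j)Pv_jv_j^tP,\qquad u'_i=u_i-\lambda_{k+1}P_{ii}.$$
This pair is admissible, and the range of $R$ lies in $PV_k$. For $y\in\{-1,1\}^n$, summation by parts gives
$$y^tRy=\sum_{j\le k}(\lambda_{j+1}-\lambda_j)\sum_{l\le j}(v_l^tPy)^2\le\sum_{j\le k}(\lambda_{j+1}-\lambda_j)(\mathrm{tr}P-d_j^2).$$
Hence $A(u',R)\le F_k(u,P)$. ∎

For the rest of this section, the weights are nonnegative and $G\in\mathcal G(k,\tau)$. Let $L_\tau$ be the span of the eigenvectors of $W+\tau D$ with negative eigenvalues, so that $\dim L_\tau\le k$. For $t\in[0,1]$ put
$$u^t_i=D_i\max\{r_i,t\}.$$
We write $\bar w$ for either of the following bounds:

- $B(L)$, where $L$ is any subspace containing $L_\tau$;
- $\inf_{0\le t\le1}F_k(u^t,D)$.

Both satisfy $w^*\le\bar w\le U$, by (2) and Proposition 3.1. The choice $L=L_\tau+V_k$ has dimension at most $2k$. It improves on (1) for any prescribed $u$ and has all the guarantees below.

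The main estimate says that, when few $r_i$ fall below $\tau+\gamma$, these bounds recover a fixed part of the gap $U-w^*$.

**Proposition 3.2.** *For $0<\gamma\le1-\tau$ and $t=\tau+\gamma$,*
$$\bar w\le U+\tfrac12\mathbb E(t-r_i)_+-\tfrac\gamma2(U-w^*)+\tfrac{\gamma^2}8 .$$

*Proof.* Let $u=u^t$ and $M=W+\mathrm{Diag}(u)$. By (2), and because $W\preceq D$ and $u_i\le D_i$, we have $0\preceq M\preceq2D$. Also $M\succeq W+\tau D+\gamma D$, so
$$z^tMz\ge\gamma\,z^tDz\qquad\text{for all }z\perp L_\tau .\tag{5}$$
By the definition of $u$,
$$\tfrac12+\tfrac14\sum_iu_i=U+\tfrac12\mathbb E(t-r_i)_+ .\tag{6}$$
Consequently every $y\in\{-1,1\}^n$ satisfies
$$y^tMy=\sum_iu_i+2-4w(y)\ge4(U-w^*).\tag{7}$$

*The bound $F_k(u,D)$.* The eigenvalues $\lambda_j$ lie in $[0,2]$, and $\lambda_{k+1}\ge\gamma$ by (5) and the Courant–Fischer theorem. Put $\lambda_0=0$, $V_0=\{0\}$ and $d_0^2=\mathrm{tr}D=2$. A sign vector $y$ at distance $d_j$ from $V_j$ has $y^tMy\le2\lambda_j+2d_j^2$. With (7), this gives
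$$d_j^2\ge2(U-w^*)-\lambda_j .$$
The step function equal to $d_j^2$ on $[\lambda_j,\lambda_{j+1})$ is therefore nonnegative and at least $2(U-w^*)-s$ at each point $s$. Integrating over $[0,\gamma]$ gives
$$\lambda_1\mathrm{tr}D+\sum_{j=1}^kd_j^2(\lambda_{j+1}-\lambda_j)\ge2\gamma(U-w^*)-\tfrac{\gamma^2}2 .$$
Together with (6), this is the claim.

*The bound $B(L)$.* Let $(x,C)$ be feasible, and take $Y$ and the random vector $y$ as in the proof of Proposition 3.1. The objective value is $\frac12+\frac14\sum_iu_i-\frac14\langle M,Y\rangle$. Using (5) for $C$, then $\gamma D_i\le u_i\le D_i$ and $M\succeq0$, we get
$$\langle M,Y\rangle\ge x^tMx+\gamma\sum_iD_i(1-x_i^2)\ge\gamma\Big(x^tMx+\sum_iu_i(1-x_i^2)\Big)=\gamma\,\mathbb E\,y^tMy .$$
By (6) and (7), $B(L)\le U+\frac12\mathbb E(t-r_i)_+-\gamma(U-w^*)$, which is stronger than the claim. ∎

We can now prove the two main results.

**Proposition 3.3.** *There is an absolute constant $\kappa>0$ such that, for $0\le\tau<\tau_0$ and $G\in\mathcal G(k,\tau)$,*
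$$w^*\ge\big(\alpha+\kappa(\tau_0-\tau)^2\big)\,\bar w .$$
*In addition, $B(L_\tau)\le(1+\tau)\,w^*$ for every $\tau\in[0,1]$.*

*Proof.* Put $g=\tau_0-\tau<1$. If $w^*\ge0.9\,U$, the first claim holds for any $\kappa\le0.02$. Otherwise $U-w^*\ge1/20$.

Take $\gamma=g/10$, so that $t\le\tau_0$ and $\gamma\le1/10$. With $\theta$ as in Proposition 2.1,
$$\mathbb E(t-r_i)_+\le\mathbb E|r_i-\tau_0|\le\theta .$$
Proposition 3.2 now gives
$$\bar w\le U+\frac\theta2-\frac\gamma{40}+\frac\gamma{80}=U+\frac\theta2-\frac g{800}.$$
If $\theta\le g/800$, then $\bar w\le(1-g/1600)U$, and so $w^*\ge\alpha U\ge\alpha(1+g/1600)\bar w$. If $\theta>g/800$, Proposition 2.1 gives $w^*\ge(\alpha+\kappa_1g^2/800^2)U$. This proves the first claim.

The second claim follows the error analysis of [2]. For a feasible pair $(x,C)$ we have $\frac12-\frac14x^tWx\le w^*$, because $x\in[-1,1]^n$. We also have $\langle W,C\rangle\ge-\tau\langle D,C\rangle\ge-2\tau$. Hence $B(L_\tau)\le w^*+\tau/2\le(1+\tau)w^*$. ∎

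**Proposition 3.4.** *Let $1/2<c<1$ and $0\le\tau<2c-1$. There is $\eta>0$, depending only on $c$ and $\tau$, such that every $G\in\mathcal G(k,\tau)$ satisfies*
$$w^*\le S(c)+\eta\quad\Longrightarrow\quad\bar w<c-\eta .$$

*Proof.* Put
$$\Delta=c-S(c)>0,\qquad\gamma=\min\{2c-1-\tau,\ \Delta\},\qquad\varepsilon=\gamma\Delta/16 .$$
Choose $\eta<\varepsilon$ as in Proposition 2.2, and suppose $w^*\le S(c)+\eta$. If $U<c-\eta$, we are done.

Otherwise $\mathbb E|r_i-(2c-1)|\le\varepsilon$. It follows that $U\le c+\varepsilon/2$ and, since $t=\tau+\gamma\le2c-1$, that $\mathbb E(t-r_i)_+\le\varepsilon$. Moreover $U-w^*\ge\Delta-2\eta\ge\Delta/2$. Proposition 3.2 yields
$$\bar w\le c+\varepsilon-\frac{\gamma\Delta}4+\frac{\gamma\Delta}8=c-\varepsilon<c-\eta .\qquad∎$$

## 4 On computing the bounds: algorithms and hardness

As in [4], we treat eigenvectors and semidefinite optima as exactly computable.

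Finding $d_j$ amounts to maximizing a positive semidefinite form of rank $j$ over $\{-1,1\}^n$. This takes polynomial time for fixed $j$ [1]. Each of Propositions 3.3 and 3.4 uses $F_k(u^t,D)$ only for $t=0$ and one other value of $t$. So for fixed $k$ their conclusions hold for a closed-form bound computable in polynomial time.

For that bound, the proof of Proposition 3.3 also produces a cut. It uses $w^*$ only to bound the expected weight of the cut of Proposition 2.1 and the weights of the sign vectors attaining $d_0,\dots,d_k$. The best of these cuts is therefore a randomized $(\alpha+\kappa(\tau_0-\tau)^2)$-approximation.

The bound $B(L)$ can be approximated by the enumeration method of [2].

**Proposition 4.1.** *For real weights, $\dim L=k$ and $\varepsilon>0$, a number between $B(L)$ and $B(L)+2\varepsilon\sum_{i<j}|w_{ij}|$ can be found by solving at most $(1+2\sqrt n/\varepsilon)^k$ semidefinite programs of polynomial size.*

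*Proof.* Let $\Pi$ be the orthogonal projection on $L$. Take an $\varepsilon$-net, of the stated size, of the ball of radius $\sqrt n$ in $L$. For each point $a$ of the net, maximize $\frac12w(E)-\frac14\langle W,Y\rangle$ subject to
$$Y\succeq xx^t,\qquad Y_{ii}\le1\ \ \forall i,\qquad\langle\Pi,Y\rangle-2a^tx+\|a\|^2\le\varepsilon^2 .$$
With $C=Y-xx^t$, the last constraint reads $\langle\Pi,C\rangle+\|\Pi x-a\|^2\le\varepsilon^2$. Every feasible pair for $B(L)$ satisfies it for some $a$. So the largest optimal value is at least $B(L)$.

Conversely, take a solution of one of these programs and write $C=HH^t$. The rows of the matrix $(x\ \ H)$ have norm at most $1$. Replacing $H$ by $(I-\Pi)H$ moves each row by at most $\varepsilon$. Dividing by $1+\varepsilon$ then gives a feasible pair for $B(L)$. In total each row has moved by at most $2\varepsilon$, so each entry of $Y$ has changed by at most $4\varepsilon$. The objective has thus changed by at most $2\varepsilon\sum_{i<j}|w_{ij}|$. ∎

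We turn to optimality. A proof of the Unique Games Conjecture has been announced in [13]; we keep the conjecture as a hypothesis. We use the following reduction of O'Donnell and Wu [12], which extends that of Khot, Kindler, Mossel and O'Donnell [10].

Take a unique game with $m$ labels on a bipartite graph that is regular on the left, and a two-point law $\nu$. Form a graph whose nodes are the pairs $(b,\xi)$, with $b$ a right vertex and $\xi\in\{-1,1\}^m$. Its edge weights, loops included, are the probabilities in the following experiment:

1. Choose a left vertex $a$ and two independent constraints at $a$, with right ends $b,b'$ and permutations $\pi,\pi'$.
2. Draw $s$ from $\nu$, and then uniform $s$-correlated strings $\xi,\xi'$.
3. Join $(b,\xi\circ\pi)$ to $(b',\xi'\circ\pi')$.

For all $c\in(1/2,1)$ and $\eta>0$, they show that there are a two-point law $\nu$ of mean $1-2c$ and $\zeta>0$ with these properties. If the game has value at least $1-\zeta$, the maximum cut is at least $c-\eta$. If it has value at most $\zeta$, the maximum cut is at most $S(c)+\eta$. It remains for us to check the spectrum of these graphs.

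**Proposition 4.2.** *Assume the Unique Games Conjecture. Let $1/2<c<1$, $\tau\ge2c-1$ and $\eta>0$. On $\mathcal G(0,\tau)$, it is NP-hard to distinguish $w^*\ge c-\eta$ from $w^*\le S(c)+\eta$.*

*Proof.* Put $\beta=2c-1$. Since $\eta$ is arbitrary, it suffices to bring the graphs above into $\mathcal G(0,\beta)$ with an arbitrarily small change in the normalized cut weights.

First replace every right vertex of the game by $N$ copies with the same constraints. This preserves the value of the game.

For a real function $\phi$ on the nodes, put $\phi_a(\xi)=\mathbb E[\phi(b,\xi\circ\pi)\mid a]$. If $\nu$ gives mass $p$ to $1$ and mass $1-p$ to $-\sigma$, then for every integer $l\ge0$,
$$\int s^l\,d\nu=p+(1-p)(-\sigma)^l\ge p-(1-p)\sigma=-\beta .$$
By Fourier expansion and Jensen's inequality, the ends $i,j$ of a random edge satisfy
$$\mathbb E\,\phi(i)\phi(j)=\mathbb E_a\sum_{T\subseteq\{1,\dots,m\}}\hat\phi_a(T)^2\int s^{|T|}d\nu\ \ge\ -\beta\,\mathbb E\,\phi(i)^2 .$$

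Now modify the experiment: with probability $\varepsilon$, draw $i$ and $j$ independently from their common marginal law. The weight matrix, with loops on its diagonal, then satisfies $W+\beta D\succeq\varepsilon\beta D$.

Given $i$, the probability that $j=i$ is at most $1/N$, because of the copies. So deleting the loops subtracts from both $W$ and $D$ a diagonal matrix that is at most $D/N$. For $N>2/(\varepsilon\beta)$, the matrix $W+\beta D$ remains positive definite, with room to round the weights to rationals. Normalized cut weights change by $O(\varepsilon+1/N)$. ∎

Propositions 3.4 and 4.2 are complementary. Fix $k$, $\tau$ and $c$, and assume the conjecture and P ≠ NP. Then *some polynomial-time upper bound beats $S(c)$ on $\mathcal G(k,\tau)$ if and only if $\tau<2c-1$, and in that case the bounds of Section 3 do.*

Under the same assumptions, take $c=(1+\min\{\tau,\tau_0\})/2$ and use $S(c)\le\arccos(1-2c)/\pi$. For $\tau\ge\tau_0$, no polynomial-time bound guarantees a ratio above $\alpha$. For $0<\tau<\tau_0$, none guarantees a ratio above
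$$\frac{2\arccos(-\tau)}{\pi(1+\tau)} .$$
This quantity is $\alpha+O((\tau_0-\tau)^2)$, and it is $1-\Omega(\tau)$. Both estimates of Proposition 3.3 therefore have the optimal order.

## 5 Two families of instances

Let $A_k$ be the infimum of $A(u,R)$ over all admissible pairs with $\mathrm{rank}\,R\le k$. By Proposition 3.1, $A_k$ is at least as good as (1) for every diagonal and every weighted norm. We show that $B$ improves even on $A_k$. Both examples use the fact that $B(L_0)=w^*$, which is Proposition 3.3 with $\tau=0$.

Let $(u,R)$ be admissible and $Q=W+\mathrm{Diag}(u)+R$. Every optimal $y$ satisfies $A(u,R)\ge w^*+\frac14y^tQy$. So, if $Y^*$ is the average of $yy^t$ over all optimal $y$,
$$A(u,R)-w^*\ge\tfrac14\langle Q,Y^*\rangle .\tag{8}$$

**Proposition 5.1.** *Let $n\ge5$ be odd and $w_{ij}=1-\cos(2\pi(i-j)/n)$. Then $\dim L_0=2$ and $B(L_0)=w^*$, while $A_k>w^*$ for every $k\le n-2$.*

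*Proof.* We have
$$y^tWy=\Big(\sum_jy_j\Big)^2-\Big|\sum_jy_je^{2\pi\mathrm ij/n}\Big|^2,$$
so $W$ has two negative eigenvalues. The modulus is maximized by a sign vector cut out by a half-plane, that is, by an arc of $(n\pm1)/2$ consecutive nodes. All these arcs have the same value, and they also minimize the first term. Hence they are all optimal.

Their differences include a multiple of every coordinate vector, so $Y^*\succ0$. If $A_k=w^*$, then (8) gives admissible pairs with $Q\to0$. Eventually $R_{ij}=Q_{ij}-w_{ij}<0$ for all $i\ne j$. But $n$ vectors with pairwise negative inner products span a space of dimension at least $n-1$. So $k\ge n-1$. ∎

The next example shows that the guarantee $B(L_\tau)\le(1+\tau)w^*$ fails for $A_k$ by a constant factor.

**Proposition 5.2.** *For $m$ disjoint 5-cycles with unit weights, $\dim L_0=2m$ and $B(L_0)=w^*=4m$, while $A_{2m}\ge(1+\frac1{480})w^*$.*

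*Proof.* Each 5-cycle has two negative eigenvalues. The matrix $Y^*$ is block diagonal, with circulant blocks $(1,-\frac35,\frac15,\frac15,-\frac35)$ whose least eigenvalue is $\frac15$. By (8), it suffices to prove $\mathrm{tr}\,Q\ge m/6$ when $\mathrm{rank}\,R\le2m$.

The block diagonal matrix $W+\mathrm{Diag}(u)=Q-R$ has at most $2m$ negative eigenvalues, and its positive eigenvalues sum to at most $\mathrm{tr}\,Q$. At least $m/3$ of its blocks thus have at most two negative eigenvalues. Write such a block as $M^+-M^-$, its positive and negative parts. We show that $\varepsilon=\frac12\mathrm{tr}M^+$ is at least $\frac14$.

The matrix $M^-$ is the Gram matrix of vectors $a_1,\dots,a_5$ in the plane, and $|a_i^ta_j+w_{ij}|=|M^+_{ij}|\le\varepsilon$ for $i\ne j$. Suppose $\varepsilon<\frac14$, and number the cycle so that $a_4$ is longest. The matrix
$$\begin{pmatrix}a_1^ta_5&a_1^ta_3\\a_2^ta_5&a_2^ta_3\end{pmatrix}$$
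is entrywise within $\varepsilon$ of $-I$, hence invertible. So $a_4=\xi a_5+\xi'a_3$ for some $\xi,\xi'$. Since $|a_1^ta_4|$ and $|a_2^ta_4|$ are at most $\varepsilon$, we get $|\xi|,|\xi'|\le\varepsilon/(1-2\varepsilon)<\frac12$. This contradicts the choice of $a_4$. ∎

## 6 Perspectives

We have strengthened the bound of Ben-Ameur and Neto for arbitrary weights. For nonnegative weights and fixed $k$, and subject to the Unique Games Conjecture and P ≠ NP, the new bound beats the worst-case curve of (SDP) on $\mathcal G(k,\tau)$ exactly when any polynomial-time bound can.

For $0<\tau<\tau_0$, the best ratio is determined only up to constant factors in its distance from $\alpha$ and from $1$. Our constant $\kappa$ is very small, and the margin in Proposition 3.4 comes from a compactness argument. Finding their true values, and testing $B(L)$ numerically, are natural next steps.
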